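# Memory Requirements for Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficient dimension reduction replaces $p$ predictors by $d$ linear combinations, after which the regression function can be stored as a short list of spline coefficients. We determine how much memory is needed to find these linear combinations when the data are read once. For Gaussian predictors and a link of smoothness $s$, the minimax error of a reduction computed with $M$ bits is $M^{-2s/(4s+d)}$, up to an arbitrarily small change in the exponent. This holds for sample sizes from $M$ up to any fixed power of $M$, provided that the fixed dimension $p$ is large enough. The rate is attained by storing the first observations and ignoring all the others. The same rate governs the detection of the structural dimension, and we also obtain the minimax rate for the regression function. For a single index with four derivatives, a rate-optimal spline has about $n^{1/9}$ coefficients, but finding it takes about $n^{17/18}$ bits. The lower bounds place no restriction on computing time and use no hardness assumption.

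# Chapter 1. Introduction

A regression of a response $Y$ on predictors $X\in\mathbb R^p$ quickly becomes difficult as $p$ grows. Sufficient dimension reduction assumes that
$$m(x)=E(Y\mid X=x)=g(\beta^Tx)$$
for a $p\times d$ matrix $\beta$ and an unknown link $g$. The smallest possible column space of $\beta$ is the *central mean subspace* (CMS) of Cook and Li (2002), and its dimension is the *structural dimension*.

This assumption has two attractions. The first is statistical: if $g$ has $s$ derivatives, then $m$ can be estimated at the $d$-dimensional rate $n^{-s/(2s+d)}$. The second is computational: the fitted model consists of $\beta$ and about $n^{d/(2s+d)}$ spline coefficients. When $\beta$ is known, these coefficients can be accumulated while the data pass by. We study what it costs not to know $\beta$.

## 1.1 Motivation

Razawy (2022) replaced the kernel smoother of Huang and Chiang (2017) by tensor product B-splines in order to make estimation of the CMS cheaper. The main question left open there is how to handle the computations when $n$, $p$ or $d$ is large. We consider this question in the usual model for very large samples, where the observations are read once and only $M$ bits are carried from one observation to the next.

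We measure a proposed reduction $B$ by the part of the regression function that it loses,
$$\mathcal L(B)=\|m(X)-E(Y\mid B^TX)\|_{L_2}.\tag{1.1}$$
The square of $\mathcal L(B)$ is the excess of the population least squares criterion in Razawy (2022). It is meaningful without any assumption on the strength of the signal.

Fix $\kappa\ge1$ and $\eta>0$. Our main result, Theorem 4.1, states that for every sufficiently large fixed $p$, and for $M\le n\le M^\kappa$ with $M$ large,
$$M^{-\frac{2s}{4s+d}-\eta}\ \le\ \inf_{\widehat B}\sup_P E\,\mathcal L(\widehat B)\ \le\ M^{-\frac{2s}{4s+d}}\log^CM.$$
The infimum is over all one-pass estimators with $M$ bits. The sample size appears in neither bound, and the estimator in the upper bound reads fewer than $M$ observations. Thus, in the worst case, no summary of the data is appreciably better for finding the CMS than a raw subsample of the same size.

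## 1.2 Overview

Chapter 2 defines one-pass procedures and reviews earlier work. Chapter 3 contains the main argument, a general bound on what such a procedure can learn about a hidden direction. In Chapter 4 we apply it to the CMS and construct a matching spline estimator. We then treat the regression function and the structural dimension.

# Chapter 2. A Review of Estimation with Limited Memory

## 2.1 One-Pass Procedures

**Definition 2.1** *A one-pass procedure with $M$ bits has states $S_0,\dots,S_n\in\{0,1\}^M$, where $S_0$ is fixed and*
$$S_t=F_t(S_{t-1},O_t).$$
*Here $O_t$ is the $t$-th observation and the $F_t$ are arbitrary measurable maps. The output is a function of $S_n$. All maps may depend on a random seed that is independent of the data.*

Neither the seed nor the evaluation of the maps is charged. Our lower bounds are averages over a prior, so in proving them we may fix the seed.

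## 2.2 Literature

**Dimension reduction.** Dalalyan et al. (2008) and Yuan et al. (2023) obtain fast rates for the CMS with constants that depend on the strength of the signal. Cai et al. (2020) give an online version of sliced inverse regression. For ordinary nonparametric regression, Zhang and Simon (2022) and Quan and Lin (2024) show that one pass attains the optimal rate with essentially the memory needed to write down the estimate. Theorem 4.2 shows that this fails for index models when $d<4s$ and $p$ is large.

**Memory lower bounds.** The closest results descend from the lower bound of Raz (2016) for learning parities and its generalization by Garg et al. (2018). For labels with bias $\varepsilon$, Garg et al. (2021) obtain a memory bound proportional to $1/\varepsilon$. Dudeja and Hsu (2024) treat hidden direction problems in growing dimension. Two recent preprints study one-pass non-Gaussian component analysis [23] and learning with noisy labels [24]. We know of no earlier result that identifies the memory cost of an unknown subspace combined with an unknown link.

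Our problem calls for a bound of order $\sqrt k/\varepsilon^2$, where the link has $k$ unknown coefficients. This exceeds $1/\varepsilon^2$ by a polynomial factor. A state of that size can have an exponentially large likelihood ratio, so we must control the information about the link separately from the information about the direction.

**Borrowed ideas.** Discarding the part of a posterior that has become too large is due to Raz (2016). Separating a few remembered coordinates from a diffuse remainder is in the spirit of Göös et al. (2016). The near orthogonality of oscillating ridge functions appears in Donoho and Johnstone (1989), Diakonikolas et al. (2017) and Shamir (2018). The prior with random signs and the exponent $2s/(4s+d)$ come from minimax testing (Ingster and Suslina (2003)). Our upper bound uses pairwise medians, as in Lugosi and Mendelson (2020).

# Chapter 3. Likelihood Ratios of One-Pass Procedures

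This chapter shows that the final state of a procedure with too little memory is almost independent of a hidden direction. The proof is an induction on the length of the stream. Cutting the stream into $b$ pieces gives crude bounds, which are worse by a factor of order $b$ than the bounds for one piece. We then use the crude bounds to remove this factor.

## 3.1 Setup and Notation

Let $P_0$ be a probability measure on the sample space. The parameter is $\theta=(\beta,v)$. Under the prior $\pi_0$, the direction $\beta$ has law $\nu$, and $v$ is independent of $\beta$ and uniform on $\{-1,1\}^k$. The observations are i.i.d. from $P_\theta$, where
$$\frac{dP_\theta}{dP_0}=1+\xi_\theta,\qquad \xi_\theta=\varepsilon\sum_{j=1}^kv_j\psi_{\beta,j}.$$
We write $E_\theta$ and $E_0$ for expectations over the data and $E_v$ for the average over $v$. Put $\xi_t=\xi_\theta(O_t)$ and $\gamma=1+M\varepsilon^2$. In the following assumptions $b$ and $L$ are positive integers.

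**Assumption 1** *For each $\beta$, the functions $\psi_{\beta,1},\dots,\psi_{\beta,k}$ have disjoint supports, are bounded by one, and have mean zero under $P_0$. There are uniformly bounded functions $\varphi_{\beta,j}$ such that $\psi_{\beta,j}^2\le b/k+\varphi_{\beta,j}$.*

**Assumption 2** *For each $j$, each $w\in L_2(P_0)$, and both $\chi_\beta=\psi_{\beta,j}$ and $\chi_\beta=\varphi_{\beta,j}$,*
$$\int|E_0(w\chi_\beta)|\,d\nu(\beta)\le\zeta\|w\|_{L_2(P_0)}.$$

**Assumption 3** *We have $n\le b^L$, $k\le b^L$, $M\ge b$, $\varepsilon\le b^{-2}$ and $b^7\gamma^2\le k$.*

By duality, Assumption 2 implies that for every bounded function $c(\beta)$,
$$E_0\Big|\int c(\beta)\chi_\beta(O)\,d\nu(\beta)\Big|\le\zeta\|c\|_\infty.\tag{3.1}$$
For a bounded function $w$ of one observation, let $|w|_\beta=\max_v|E_0(w\,\xi_{\beta,v})|$. Then
$$\int|w|_\beta\,d\nu(\beta)\le k\zeta\|w\|_\infty.\tag{3.2}$$

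## 3.2 Regular Densities

Let $U=2bL+1$. For a function $f(\theta)\ge0$, write $\bar f(\beta)=E_vf(\beta,v)$.

**Definition 3.1** *For an integer $0\le u\le U$, we call $f$ $u$-regular if*
$$f\le e^{2ub\gamma}\quad\text{and}\quad\bar f\le1+u/U.$$

The $u$-regular functions form a convex set, which increases with $u$. They need not integrate to one, and they all satisfy $\bar f\le2$.

A *program of length $N$* is a sequence of $N$ updates as in Definition 2.1, started from a fixed state. For a list $W$ of its states, define
$$f_W(\theta)=f(\theta)\,\frac{P_\theta(W=\omega)}{P_0(W=\omega)}\bigg|_{\omega=W}.$$
We write $E_fG=\int f(\theta)E_\theta G\,d\pi_0$, and $P_f$ for the corresponding finite measure. Thus
$$E_fG(\theta,W)=E_0\int f_W\,G\,d\pi_0.$$
We say that $f_W$ is *$u$-regular up to $\delta$* if there are $u$-regular functions $f_W^\circ\le f_W$, one for each value of $W$, such that $E_0\int(f_W-f_W^\circ)\,d\pi_0\le\delta$.

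**Definition 3.2** *A number $\delta$ is admissible at level $\ell\in\{0,\dots,L\}$ if the following holds. For every $u\le2b(L-\ell)$, every $u$-regular $f$ and every program of length $N\le\min(n,b^\ell)$, the function $f_{S_N}$ is $(u+1)$-regular up to $\delta$.*

One observation multiplies $f$ by at most $1+\varepsilon$, and $2\varepsilon\le1/U$ for large $b$. Hence $0$ is admissible at level $0$.

Until Section 3.6 we fix the following:

- a number $\delta$ that is admissible at a level $\ell<L$;
- a $u$-regular $f$ with $u\le2b(L-\ell-1)$;
- a program of length $N\le\min(n,b^{\ell+1})$;
- an even integer $r\ge4$.

Constants $C$ depend only on $r$ and $L$, and $b$ is large in terms of $r$ and $L$. We call a quantity *negligible* if its absolute value is at most
$$Cb^C(\delta+\zeta+2^{-b}).$$
By Assumption 3, a negligible quantity remains so after multiplication by $(nk)^C$.

**Lemma 3.1** *Let $W$ be a list of at most $b$ states of the program. Then $f_W$ is $U$-regular up to $2b\delta$. If $w(W,\cdot)$ is bounded by one and does not depend on $\theta$, then $E_f|w(W,\cdot)|_\beta$ is negligible.*

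*Proof.* Cut the program at the times occurring in $W$ and at the multiples of $b^\ell$. Up to the last time in $W$, this gives at most $2b$ pieces, each of length at most $b^\ell$.

Apply Definition 3.2 to the first piece. For each value of its final state, apply the definition to the second piece, with the retained regular function in place of $f$. Continue in this way. The likelihood ratios of successive pieces multiply, because the states form a Markov chain under both $P_\theta$ and $P_0$.

Each step raises the regularity index by one and discards expected mass at most $\delta$. The index never exceeds $u+2b\le2b(L-\ell)$, so every application is allowed. Finally, take the conditional expectation under $P_0$ given $W$. By convexity this preserves regularity, which proves the first claim.

Since $\bar f_W^\circ\le2$ and $|w|_\beta\le1$, Equation (3.2) now gives $E_f|w(W,\cdot)|_\beta\le2k\zeta+2b\delta$. □

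## 3.3 Remembered Observations

Let $H_t(a,z)$ be the $P_0$-probability that the program ends in state $z$ when it is started in state $a$ at time $t$. Define
$$w_t(a,z,o)=\frac{H_t(F_t(a,o),z)}{H_{t-1}(a,z)},$$
with value zero if the denominator vanishes. Then $\int w_t(a,z,o)\,dP_0(o)\le1$. Under $P_0$, the function $w_t(a,z,\cdot)$ is the conditional density of $O_t$ given $S_{t-1}=a$ and $S_N=z$.

The set of *remembered* times is
$$A=\{t\le N:\ w_t(S_{t-1},S_N,O_t)>4n\}.$$
It is a function of the data alone. Whether $t\in A$ is determined by $(S_{t-1},S_t,S_N)$.

**Lemma 3.2** $P_0(|A|\ge M)\le2^{-M}$.

*Proof.* For a fixed $z$, the event $w_t(S_{t-1},z,O_t)>4n$ has conditional probability at most $1/(4n)$ given the past. A union bound over $z$ and over all sets of $M$ times gives $2^Mn^M(4n)^{-M}=2^{-M}$. □

The next lemma says that, in an expectation involving only a few remembered observations, all other observations may be drawn from $P_0$.

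**Lemma 3.3** *Let $T$ be a fixed set of at most $r$ times, and let $G=G(\theta,(O_t)_{t\in T})$ be bounded by one. Then*
$$E_f[1_{\{T\subset A\}}G]-\int f\,E_0\Big[1_{\{T\subset A\}}G\prod_{t\in T}(1+\xi_t)\Big]d\pi_0$$
*is negligible.*

*Proof.* By telescoping, the difference equals
$$\sum_{\tau\notin T}\int f\,E_0\Big[1_{\{T\subset A\}}\,G\,\xi_\tau\prod_{t<\tau}(1+\xi_t)\prod_{t\in T,\,t>\tau}(1+\xi_t)\Big]d\pi_0.$$
Fix $\tau$, and fix the values of $O_t$ for $t\in T$ with $t>\tau$. Let $W$ consist of $S_{\tau-1}$ and of the pairs $(S_{t-1},S_t)$ with $t\in T$ and $t<\tau$. This list has at most $2r+1\le b$ states.

The observations $O_t$ with $t>\tau$ and $t\notin T$ occur only in the indicator. Integrating them under $P_0$ turns it into a function $w(W,O_\tau)\in[0,1]$, which does not depend on $\theta$. The observation $O_\tau$ now occurs only in $w(W,O_\tau)\xi_\tau$, whose integral is at most $|w(W,\cdot)|_\beta$ in absolute value.

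The factor $G$ and the last product are together bounded by $2^r$. The product over $t<\tau$ changes the law of $W$ from $P_0$ to $P_\theta$. The term is therefore at most $2^rE_f|w(W,\cdot)|_\beta$ in absolute value. By Lemma 3.1 this is negligible, uniformly in the values that we fixed. □

## 3.4 Information about the Signs

**Lemma 3.4** *Up to a negligible term,*
$$E_0\int\big(f_{S_N}-e^{2b\gamma}f\big)_+\,d\pi_0\le Cb^{-r}.$$

*Proof.* We first show that, up to a negligible term,
$$E_f\Big(\sum_{t\in A}\xi_t\Big)^r\le C\gamma^r.\tag{3.3}$$
Expand the power as a sum over $(t_1,\dots,t_r)$. Let $T$ be the set of distinct entries and $i_t\ge1$ the multiplicity of $t$. By Lemma 3.3, each term may be replaced by
$$E_0\Big[1_{\{T\subset A\}}\int f\prod_{t\in T}\big(\xi_t^{i_t}+\xi_t^{i_t+1}\big)\,d\pi_0\Big].$$
Multiply out the product. Suppose that some $\xi_t$ has exponent one in a monomial. The integral of that monomial has the form
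$$\varepsilon\sum_j\int c_j(\beta)\psi_{\beta,j}(O_t)\,d\nu,$$
where $|c_j|\le2$ and $c_j$ depends only on the other observations. By (3.1), its expected absolute value is at most $2k\zeta$.

In every other monomial all exponents are at least two, so its integral is at most $2\varepsilon^{2|T|}$ in absolute value. By Lemma 3.2,
$$\sum_{|T|=i}P_0(T\subset A)\le M^i+n^i2^{-M}.$$
The total is therefore at most $C\sum_{i\le r}(M\varepsilon^2)^i$ plus a negligible term, which proves (3.3).

Next, let $\tilde w_t=w_t1_{\{w_t\le4n\}}$, and let $\mathcal E$ be the event that
$$\sum_{t\in A}\xi_t\le b\gamma\quad\text{and}\quad|\tilde w_t(S_{t-1},S_N,\cdot)|_\beta\le1/n\ \text{ for all }t.$$
Apply Markov's inequality to (3.3), and to Lemma 3.1 with $W=(S_{t-1},S_N)$ and $w=\tilde w_t/(4n)$. This shows that $P_f(\mathcal E^c)$ is at most $Cb^{-r}$ plus a negligible term.

Now fix $\theta$ and a state $z$ with $P_0(S_N=z)>0$. Writing $w_t$ for $w_t(S_{t-1},z,O_t)$, put
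$$R_t=\frac{w_t}{1+\xi_t1_{\{w_t>4n\}}}\;1\big\{|\tilde w_t(S_{t-1},z,\cdot)|_\beta\le1/n\big\}.$$
The last indicator is determined by the past. When it equals one,
$$E_\theta(R_t\mid O_1,\dots,O_{t-1})=\int w_t\,dP_0+\int\tilde w_t\,\xi_\theta\,dP_0\le1+\frac1n.$$
Hence $E_\theta\prod_tR_t\le e$.

On $\{S_N=z\}$, the product of the $w_t$ telescopes to $1/P_0(S_N=z)$ almost surely. On $\mathcal E$, we have $\prod_{t\in A}(1+\xi_t)\le e^{b\gamma}$. Consequently,
$$P_\theta(S_N=z,\ \mathcal E)\le e^{1+b\gamma}P_0(S_N=z)\le e^{2b\gamma}P_0(S_N=z).$$
The left-hand side in the lemma is thus at most $P_f(\mathcal E^c)$. □

## 3.5 Information about the Direction

**Lemma 3.5** *Up to a negligible term,*
$$E_0\int\big(\bar f_{S_N}-\bar f-1/U\big)_+\,d\nu\le Cb^{-r}.$$

*Proof.* The proof has three parts.

*Reduction to the remembered observations.* We have $f_{S_t}=E_0[f_{S_{t-1}}(1+\xi_t)\mid S_t]$. Under $P_0$, the state $S_N$ is independent of $(S_{t-1},O_t)$ given $S_t$. Conditioning on $S_N$ and summing over $t$ gives
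$$f_{S_N}=f+\sum_{t=1}^NE_0[f_{S_{t-1}}\xi_t\mid S_N].\tag{3.4}$$
By Lemma 3.1, we may replace each $f_{S_{t-1}}$ by a $U$-regular $f^\circ_{S_{t-1}}$, with a negligible error in $L_1(\pi_0\otimes P_0)$. Define
$$c_{t,j}(\beta)=E_v[f^\circ_{S_{t-1}}v_j],\qquad D_t(\beta)=\varepsilon\sum_jc_{t,j}(\beta)\psi_{\beta,j}(O_t).$$
Then $|c_{t,j}|\le2$ and $|D_t|\le2b^{-2}$. Moreover,
$$E_0[D_t1_{\{t\notin A\}}\mid S_{t-1},S_N]=\varepsilon\sum_jc_{t,j}\int\tilde w_t(S_{t-1},S_N,o)\,\psi_{\beta,j}(o)\,dP_0(o).$$
By Assumption 2, this has norm at most $8nk\zeta$ in $L_1(\nu)$. Averaging (3.4) over $v$ therefore gives, with a negligible error in $L_1(\nu\otimes P_0)$,
$$\bar f_{S_N}=\bar f+E_0[Z_N\mid S_N],\qquad Z_t=\sum_{\tau\in A,\ \tau\le t}D_\tau.\tag{3.5}$$

*The size of the increments.* Fix $\beta$, and let $\mu\le2$ be the average of $f^\circ_{S_{t-1}}$ over $v$. If $\mu>0$, the density $f^\circ_{S_{t-1}}/\mu$ on $\{-1,1\}^k$ has relative entropy at most $2Ub\gamma+\log(1/\mu)$ with respect to the uniform law. This bounds the sum of the relative entropies of its $k$ marginals. Pinsker's inequality gives
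$$\sum_jc_{t,j}^2\le2\mu^2\{2Ub\gamma+\log(1/\mu)\}\le Cb^2\gamma.$$
The final bound also holds when $\mu=0$. By Assumption 1,
$$D_t^2\le\sigma^2+\Phi_t,\qquad\sigma^2=\frac{C\varepsilon^2b^3\gamma}{k},\qquad\Phi_t=\varepsilon^2\sum_jc_{t,j}^2\,\varphi_{\beta,j}(O_t).$$
By Assumption 3, $M\sigma^2\le Cb^3\gamma^2/k\le Cb^{-4}$.

*A moment bound.* The set $A$ depends on the future, but not on $\beta$. For $0\le i\le r$ we therefore have
$$\Big|\int Z_{t-1}^iD_t\,d\nu\Big|\le\sum_{t_1,\dots,t_i<t}\Big|\int D_{t_1}\cdots D_{t_i}D_t\,d\nu\Big|.$$
In each integral on the right, the coefficient of $\psi_{\beta,j}(O_t)$ is bounded by two and is independent of $O_t$. By (3.1), the right-hand side has negligible expectation. The same holds with $\Phi_t$ in place of $D_t$.

Since $r$ is even, $(x+y)^r\le x^r+rx^{r-1}y+C(x^{r-2}+y^{r-2})y^2$. For $t\in A$ this gives
$$\int Z_t^r\,d\nu\le\int Z_{t-1}^r\,d\nu+C\sigma^2\Big(\int Z_{t-1}^{r-2}\,d\nu+b^{-2(r-2)}\Big)+e_t,$$
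where $e_t\ge0$ and $E_0e_t$ is negligible.

Let $Q=\max_t\int Z_t^r\,d\nu$. If $|A|\le M$, summing over $t\in A$ yields
$$Q\le Cb^{-4}\big(Q^{1-2/r}+b^{-2(r-2)}\big)+\sum_te_t.$$
By Young's inequality, $Q\le Cb^{-2r}+2\sum_te_t$. If $|A|>M$, we use $Q\le n^r$ and Lemma 3.2. Thus $E_0Q$ is at most $Cb^{-2r}$ plus a negligible term.

Finally, $(x-1/U)_+\le U^{r-1}x^r$. The lemma follows from (3.5) and Jensen's inequality. □

## 3.6 Independence of the Direction and the State

**Theorem 3.1** *For every $L$ there are $K$ and $b_0$ with the following property. Suppose that Assumptions 1–3 hold with $b\ge b_0$ and $\zeta\le b^{-K}$. Draw $\theta$ from $\pi_0$, and run any one-pass procedure with $M$ bits on $n$ observations from $P_\theta$. Then the law of $(\beta,S_n)$ is within total variation distance $2/b$ of the product of $\nu$ and the law of $S_n$ under $P_0$.*

*Proof.* In the setting of the preceding lemmas, truncate $f_{S_N}$ at $e^{2(u+1)b\gamma}$. Then, for each $\beta$, scale it down if its average over $v$ exceeds $1+(u+1)/U$. The result is $(u+1)$-regular, and Lemmas 3.4 and 3.5 bound the mass that is lost. Hence, if $\delta$ is admissible at level $\ell$, then
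$$Cb^{-r}+Cb^C(\delta+\zeta+2^{-b})\tag{3.6}$$
is admissible at level $\ell+1$, where $C=C(r,L)$.

We claim that for every $\ell\le L$ and $q>0$ there is a $K$ such that $b^{-q}$ is admissible at level $\ell$ whenever $\zeta\le b^{-K}$ and $b$ is large. This holds at level $0$. To pass from $\ell$ to $\ell+1$, choose an even $r>\max(q,2)$. Apply the claim at level $\ell$ with exponent $C(r,L)+q+1$, and increase $K$ to at least this exponent. Then (3.6) is at most $b^{-q}$ for large $b$.

Take $\ell=L$, $q=1$ and $f=1$, which is $0$-regular. The total variation distance in the theorem equals $E_0\int(\bar f_{S_n}-1)_+\,d\nu$. This is at most $1/U+1/b\le2/b$. □

# Chapter 4. Asymptotic Results for One-Pass CMS Estimation

We now apply Theorem 3.1 to ridge functions and match the resulting bounds with a spline estimator.

## 4.1 Model Assumptions

Fix $s>0$ and integers $1\le d\le p$. Let $\mathcal P$ be the class of laws of $O=(X,Y)$ that satisfy the following.

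**Assumption 4** *$X\sim N(0,I_p)$ and $|Y|\le1$.*

**Assumption 5** *$E(Y\mid X=x)=g(\beta^Tx)$, where $\beta^T\beta=I_d$ and $g$ is in the unit ball of the Hölder space $C^s(\mathbb R^d)$.*

The last condition means that the derivatives of order at most $\lceil s\rceil-1$ are bounded by one, and that those of the highest order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant one.

Fix $\kappa\ge1$ and $0<\eta<1$. Throughout this chapter,
$$M\le n\le M^\kappa,\qquad\rho_M=M^{-2s/(4s+d)},$$
and limits are taken as $M\to\infty$, uniformly in $n$. Constants may now depend on $p,d,s,\kappa$ and $\eta$. Matrices $B$ have $p$ rows and orthonormal columns. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(N(0,I_p))$.

## 4.2 A Least Favourable Family

Let $\nu$ be the uniform law on the $p\times d$ matrices with orthonormal columns. A hat on $\chi$, $\psi$, $J$ or $w$ denotes the Fourier transform.

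**Lemma 4.1** *Let $\chi\in C_c^\infty(\mathbb R^d)$ satisfy $|\hat\chi(\omega)|\le\Lambda|\omega|^{p-d}$. For $w\in L_1(\mathbb R^p)\cap L_2(\mathbb R^p)$,*
$$\int\Big(\int w(x)\chi(\beta^Tx)\,dx\Big)^2d\nu(\beta)\le C\Lambda\int|\hat\chi|\int w^2.$$

*Proof.* By Fourier inversion and the Cauchy–Schwarz inequality, the squared inner integral is at most
$$C\Lambda\Big(\int|\hat\chi|\Big)\int_{\mathbb R^d}|\omega|^{p-d}|\hat w(\beta\omega)|^2\,d\omega.$$
Under $\nu$, the vector $\beta\omega$ is uniform on the sphere of radius $|\omega|$ in $\mathbb R^p$. In polar coordinates, the average of the last integral is a constant times $\int_{\mathbb R^p}|\hat w|^2$. Plancherel's identity completes the proof. □

Choose a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $|\psi|\le1$ whose moments of order less than $p$ vanish. A multiple of a $p$-th derivative of a bump function will do. Set
$$\tau=\frac{\eta\min(s,d)}{5(4s+d)},\qquad b=\lceil M^\tau\rceil,\qquad\frac1h=\big\lceil(Mb^4)^{2/(4s+d)}\big\rceil,$$
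and let $k=h^{-d}$ and $\varepsilon=c_0h^s$. With $j$ ranging over $\{0,\dots,1/h-1\}^d$, define
$$\psi_j(z)=\psi(z/h-j),\qquad g_v=\varepsilon\sum_jv_j\psi_j,\qquad m_\theta(x)=g_v(\beta^Tx).$$
For a small constant $c_0\le1$, every $g_v$ satisfies Assumption 5. Since $\varepsilon\ge c\rho_Mb^{-2}$ and $2\tau<\eta$,
$$\varepsilon/(M^{-\eta}\rho_M)\to\infty.\tag{4.1}$$

Under $P_0$, let $X$ be standard normal and let $Y$ be an independent uniform sign. Put $\psi_{\beta,j}(x,y)=y\,\psi_j(\beta^Tx)$. The law $P_\theta$ of Section 3.1 then belongs to $\mathcal P$ and has regression function $m_\theta$.

**Lemma 4.2** *There is a $p_0=p_0(s,d,\kappa,\eta)\ge2d$ such that, for $p\ge p_0$ and large $M$, this family satisfies the conditions of Theorem 3.1, with $k\zeta=o(\varepsilon)$.*

*Proof.* For large $M$ we have $b^8\le k\le M^3$, $M^{-1}\le\varepsilon\le b^{-2}$ and $b\le M$. Moreover,
$$M^2\varepsilon^4/k\le M^2h^{4s+d}\le b^{-8},$$
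so that $\gamma^2\le4kb^{-8}$. Assumption 3 thus holds with $L=\lceil\max(\kappa,3)/\tau\rceil$. Let $K\ge2L+1$ be large enough for Theorem 3.1. Neither $L$ nor $K$ depends on $p$.

Let $J\in C_c^\infty(\mathbb R^d)$ have integral one and vanishing moments of orders $1,\dots,p$. Put $R=b^{-1/(2d)}$ and $J_R=R^{-d}J(\cdot/R)$, and define
$$\varphi_{\beta,j}(x,y)=\big(\psi_j^2-\psi_j^2*J_R\big)(\beta^Tx).$$
For large $M$ we have $|\psi_j^2*J_R|\le Ch^dR^{-d}\le b/k$, so Assumption 1 holds.

The moment conditions give
$$|\hat\psi(\omega)|+|1-\hat J(\omega)|\le C\min(1,|\omega|^{p-d}).$$
Lemma 4.1 therefore applies to $\chi=\psi_j$ with $\Lambda=Ch^p$, and to $\chi=\psi_j^2-\psi_j^2*J_R$ with $\Lambda=CR^{p-d}$. In both cases $\int|\hat\chi|\le C$.

Given $w\in L_2(P_0)$, apply the lemma to the standard normal density multiplied by $E_0(Yw\mid X=x)$ in the first case, and by $E_0(w\mid X=x)$ in the second. The squares of these functions have Lebesgue integral at most $E_0w^2$. Since $h\le R$, Assumption 2 follows with
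$$\zeta=Cb^{-(p-d)/(4d)}.$$
For $p\ge p_0=2d+4dK$ and large $M$, this is at most $b^{-K}$. Then also $k\zeta/\varepsilon\le b^{2L-K}\to0$. □

Write $\mathcal L_\theta$ for the loss (1.1) under $P_\theta$.

**Lemma 4.3** *Let $p\ge p_0$. There is a $c_1>0$ such that:*

1. *$\|m_\theta\|\ge\mathcal L_\theta(B)\ge2c_1\varepsilon$ for all $\theta$ and all $B$ with $d-1$ columns.*
2. *$\nu\{\beta:\min_v\mathcal L_\theta(B)\ge c_1\varepsilon\}\to1$, uniformly over $B$ with $d$ columns.*
3. *$\nu\{\beta:\min_v\|\tilde m-m_\theta\|\ge c_1\varepsilon\}\to1$, uniformly over functions $\tilde m$.*

*Proof.* (1) There is a unit vector $e\in\mathbb R^d$ with $B^T\beta e=0$. The component of $X$ orthogonal to $\beta e$ determines $B^TX$, and the normal density is bounded below on the unit cube. Hence
$$\mathcal L_\theta(B)^2\ge c\inf_G\int_{[0,1]^d}(g_v-G)^2,$$
where $G$ ranges over the functions that are constant in direction $e$.

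The function $\psi$ vanishes near the boundary of its cube, so it vanishes on at least a fixed fraction of every chord. By the Cauchy–Schwarz inequality, its variance on a chord is at least that fraction of its mean square. Applying this in each cell of side $h$ bounds the infimum below by $c\int g_v^2=c\,\varepsilon^2\int\psi^2$.

(2) Given $B^TX$, the vector $\beta^TX$ has a normal density $q$. The smallest eigenvalue of its covariance is $\lambda^2=1-\|B^T\beta\|_{\rm op}^2$. Since $\int\psi=0$, the $L_1$ Poincaré inequality on each cell gives
$$|E(m_\theta(X)\mid B^TX)|\le C\varepsilon h\int|\nabla q|\le C\varepsilon h/\lambda.$$
The law of $\lambda$ under $\nu$ does not depend on $B$, and $\lambda>0$ almost surely because $p\ge2d$. Thus $\nu\{\lambda\ge\sqrt h\}\to1$, and the claim follows from (1).

(3) Truncating $\tilde m$ to $[-1,1]$ only reduces its error. Equation (3.2) with $w=y\tilde m(x)$ has an extra factor $\varepsilon$ available from the definition of $\xi_\theta$, which gives
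$$\int\max_v|\langle\tilde m,m_\theta\rangle|\,d\nu\le\varepsilon k\zeta=o(\varepsilon^2).$$
Now use $\|\tilde m-m_\theta\|^2\ge\|m_\theta\|^2-2\langle\tilde m,m_\theta\rangle$ and Markov's inequality. □

## 4.3 A Spline Estimator Based on a Subsample

Let $d'\in\{d-1,d\}$ and $1/n^C\le a\le1$. Consider the tensor product B-splines on $\mathbb R^{d'}$ of degree $\lceil s\rceil$ and knot spacing $a$ whose supports meet $[-2\sqrt{\log n},2\sqrt{\log n}]^{d'}$. For $B$ with $d'$ columns, let $V_B$ be the span of these splines evaluated at $B^Tx$. For $d'=0$, let $V_B$ be the constants. Its dimension is at most
$$k_a=Ca^{-d}(\log n)^{d/2}.$$

We use two standard facts (de Boor (2001)). First, a function of bounded $C^s$ norm is approximated within $Ca^s$ on the cube by a uniformly bounded spline. Second, the Gram matrix of the B-splines under Lebesgue measure has smallest eigenvalue at least $ca^{d'}$. Under the normal law, the approximation error is therefore at most $C(a^s+1/n)$, and the smallest eigenvalue is at least $n^{-C}$.

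Let $\Pi_B$ be the orthogonal projection onto $V_B$, and put $r(B)=\|m-\Pi_Bm\|$. Note that $\mathcal L(B)\le r(B)$. Given an empirical measure $\mathbb P$ and an orthonormal basis $(e_l)$ of $V_B$, the *projection estimator* is $\sum_l\mathbb P[Ye_l(X)]\,e_l$.

Let $\mathcal N_{d'}$ be a net of mesh $M^{-1/\min(s,1)}$ in the orthonormal $p\times d'$ matrices, with at most $M^C$ elements.

**Lemma 4.4** *There is a $C$ such that the following holds for $\varrho=\rho_M\log^CM$ and large $M$, uniformly over $\mathcal P$.*

1. *Some $B\in\mathcal N_d$ has $r(B)\le\varrho$. If the structural dimension is less than $d$, so does some $B\in\mathcal N_{d-1}$.*
2. *From the first $M/2$ observations, using $M/2$ bits, one can compute numbers $\Delta(B',B)$ such that, with probability at least $1-1/M$,*
$$\tfrac12r(B)^2-\tfrac32r(B')^2-\varrho^2\le\Delta(B',B)\le\tfrac32r(B)^2+\varrho^2\tag{4.2}$$
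*for all $B,B'\in\mathcal N_{d-1}\cup\mathcal N_d$.*

*Proof.* Let $N=\lfloor M/\log^5M\rfloor$ and $a=N^{-2/(4s+d)}$. The first claim follows from the approximation bound and the Hölder continuity of $g$.

Take an odd number of groups, of order $\log^2M$, each consisting of two samples of size $N$. In one group, let $\mathbb P_1$ and $\mathbb P_2$ be the empirical measures. Write the two projection estimators as $\Pi_Bm+u_1$ and $\Pi_Bm+u_2$, and let $T(B)$ be their inner product. Then
$$T(B)=T_0-r(B)^2+\operatorname{err}(B),$$
where $T_0=\|m\|^2+\sum_i(\mathbb P_i-P)[Ym]$ does not depend on $B$, and
$$\operatorname{err}(B)=\sum_{i=1}^2(\mathbb P_i-P)[Y(\Pi_Bm-m)]+\langle u_1,u_2\rangle.$$
The three terms are uncorrelated. Since $|Y|\le1$, the covariance operator of each $u_i$ is at most $I/N$. Hence
$$E\operatorname{err}(B)^2\le2r(B)^2/N+k_a/N^2.$$
By Chebyshev's inequality, $|\operatorname{err}(B)|\le r(B)^2/2+C\sqrt{k_a}/N$ with probability at least $0.9$. Thus $T(B')-T(B)$ satisfies (4.2), with $\varrho^2/2$ in place of $\varrho^2$, with probability at least $0.8$.

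Let $\Delta(B',B)$ be the median of these differences over the groups. By Hoeffding's inequality, it violates the same bounds with probability at most $e^{-c\log^2M}$. A union bound covers all pairs.

It remains to count the bits. Except with probability $o(1/M)$, all coordinates of the observations used are at most $M$ in absolute value. Store them with $\lceil\log^2M\rceil$ binary places, which takes $O(M/\log M)$ bits in total. The B-splines are $C/a$-Lipschitz and their inverse Gram matrix has norm at most $n^C$. Rounding therefore changes each $T(B)$ by $o(\varrho^2)$. □

## 4.4 Rate of Convergence

In the next two theorems, the infimum is over all one-pass procedures with $M$ bits, and $\widehat B$ has $d$ columns.

**Theorem 4.1** *Let $p\ge p_0(s,d,\kappa,\eta)$ and $M\le n\le M^\kappa$. For all large $M$,*
$$M^{-\eta}\rho_M\ \le\ \inf_{\widehat B}\sup_{P\in\mathcal P}E_P\,\mathcal L(\widehat B)\ \le\ \rho_M\log^CM.$$
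*The upper bound holds for every $p\ge d$ and is attained from the first $M/2$ observations.*

*Proof.* Draw $\theta$ from $\pi_0$. The event $\{\min_v\mathcal L_{(\beta,v)}(\widehat B)\ge c_1\varepsilon\}$ is determined by $(\beta,S_n)$. By Lemma 4.3(2), its probability tends to one when $\beta$ and $S_n$ are independent. By Lemma 4.2 and Theorem 3.1, the same is true under their actual joint law. The lower bound follows from (4.1).

For the upper bound, let $\widehat B$ minimize $\max_{B'\in\mathcal N_d}\Delta(B',B)$ over $B\in\mathcal N_d$. Choose $B^*\in\mathcal N_d$ with $r(B^*)\le\varrho$. On the event (4.2),
$$\tfrac12r(\widehat B)^2-\tfrac52\varrho^2\le\Delta(B^*,\widehat B)\le\max_{B'\in\mathcal N_d}\Delta(B',B^*)\le\tfrac52\varrho^2.$$
So $\mathcal L(\widehat B)\le\sqrt{10}\,\varrho$ with probability at least $1-1/M$. Since $\mathcal L\le1$, the bound in expectation follows. □

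**Theorem 4.2** *Under the conditions of Theorem 4.1, put*
$$\rho_{n,M}=n^{-s/(2s+d)}+M^{-s/d}+M^{-2s/(4s+d)}.$$
*For all large $M$,*
$$M^{-\eta}\rho_{n,M}\ \le\ \inf_{\widehat m}\sup_{P\in\mathcal P}E_P\|\widehat m-m\|\ \le\ \rho_{n,M}\log^CM.$$

*Proof.* The argument for Theorem 4.1, now with Lemma 4.3(3), gives a lower bound $c\varepsilon$. By (4.1), this accounts for the third term.

The other two terms are classical. They follow from the family $m_\theta$ with $\beta$ fixed and other values of $h$. For $h\asymp n^{-1/(2s+d)}$, changing one sign changes the law of the sample by a bounded relative entropy. Assouad's lemma (Tsybakov (2009), Theorem 2.12) then gives the bound $cn^{-s/(2s+d)}$ of Stone (1982).

For the second term, take $16M\le k\le CM$. The signs of the inner products $\langle\widehat m,\psi_j(\beta^T\cdot)\rangle$ form one of at most $2^M$ vectors. A uniform $v$ lies within Hamming distance $k/4$ of one of these with probability at most $2^Me^{-k/8}\to0$. Each wrong sign contributes at least $c\varepsilon^2/k$ to the squared error, so the risk is at least $cM^{-s/d}$.

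For the upper bound, compute $\widehat B$ as in Theorem 4.1 and keep only its index in the net. For a fixed $B$,
$$E(Y\mid B^TX=z)=E\,g\big(\beta^TBz+\beta^T(I-BB^T)X\big)$$
has bounded $C^s$ norm. Form the projection estimator in $V_{\widehat B}$ from the remaining observations, with a new knot spacing $a$. This requires $k_a$ running sums of $O(\log^2M)$ bits each, and rounding is harmless as before. Given $\widehat B$, the risk is at most
$$\mathcal L(\widehat B)+C\big(a^s+\sqrt{k_a/n}\big).$$
Take $a^{-d}=\min\{n^{d/(2s+d)},\,M/(\log M)^{3+d/2}\}$. □

The three terms of $\rho_{n,M}$ are the costs of noise, of storing the answer, and of finding the subspace. When $d<4s$, the third exceeds the second. The optimal regression rate then needs about $n^{(4s+d)/(4s+2d)}$ bits.

For example, take $s=4$, as in Razawy (2022), and $d=1$. The rate $n^{-4/9}$ needs about $n^{17/18}$ bits. With only the $n^{1/9}$ bits or so that suffice for known $\beta$, the best rate is about $n^{-8/153}$. These exponents hold to any prescribed accuracy once $p$ is large enough.

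## 4.5 Unknown Structural Dimension

A forward search for the structural dimension has to decide whether $d-1$ indices suffice. Within $\mathcal P$, consider
$$H_0:\ \mathcal L(B)=0\text{ for some }B\qquad\text{against}\qquad H_1(t):\ \mathcal L(B)\ge t\text{ for all }B,$$
where $B$ has $d-1$ columns. The *error* of a test is the sum of its maximal error probabilities of the two kinds.

**Theorem 4.3** *Under the conditions of Theorem 4.1, some one-pass test with $M$ bits has error tending to zero for $t=\rho_M\log^CM$. For $t=M^{-\eta}\rho_M$, every such test has error at least $1-o(1)$.*

*Proof.* Reject $H_0$ when
$$\min_{B\in\mathcal N_{d-1}}\max_{B'\in\mathcal N_d}\Delta(B',B)>3\varrho^2.$$
On the event (4.2), this statistic is at most $\frac52\varrho^2$ under $H_0$. Under $H_1(t)$ it is at least $\frac12t^2-\frac52\varrho^2$. So $t=4\varrho$ suffices.

Conversely, $P_0$ belongs to $H_0$. By Lemma 4.3(1) and (4.1), every $P_\theta$ belongs to $H_1(M^{-\eta}\rho_M)$ for large $M$. By Theorem 3.1, the laws of $S_n$ under $P_0$ and under the mixture of the $P_\theta$ are within total variation distance $2/b$. □

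# Conclusion and Discussion

We have determined the minimax rates of one-pass procedures for the central mean subspace, the structural dimension and the regression function. The exponents are exact in the limit of large fixed $p$. For the first two problems, $M$ bits of memory are worth about $M$ observations, even when polynomially many more are available.

The obstruction is present for standard normal predictors, so neither the linearity condition nor knowledge of the design removes it. The hard examples have binary responses, for which the central subspace equals the CMS. The lower bounds therefore also apply to methods aimed at the central subspace.

The results have three limitations. They are worst-case statements, driven by weak oscillating links, and they do not exclude small memory when the link has a fixed signal strength. The value of $p_0$ produced by the induction is very large, and we have not determined the exact exponent for a given $p$. Finally, the proof uses the order of time within a single pass, so it does not cover iterative optimization over a stored sample. Lyu et al. (2023) extended the parity lower bound to a constant number of passes, and it would be interesting to know whether Theorem 3.1 extends in the same way.
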